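# SHARP CONVERGENCE RATES FOR MULTI-TARGET DESIGN VIA OPTIMISTIC BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Designing a metamaterial requires fitting thousands of scalar targets along one path of expensive experiments. Yang, Ji and Deng proposed a synergic Bayesian optimization algorithm for this task and stated that its total loss tends to zero. We show that their working acquisition function can prevent convergence, and we replace it by the summarized expected improvement plus a standard-error bonus. For noise-free responses in a Gaussian reproducing kernel Hilbert space on a compact subset of $\mathbb R^d$, the modified algorithm satisfies an oracle inequality. For all $q$ at once, $2q-1+m$ evaluations after a burn-in do as well as the best $q$ designs chosen with full knowledge of the responses, up to an error that decays like $\exp(-cm^{1/d}\log m)$ apart from polynomial factors. The factor 2 cannot be lowered, as finite design spaces in dimension $d\ge2$ show. Average loss $\gamma$ over $K$ targets is reached in $O(\min\{K,\gamma^{-1/2}\}+[\log(1/\gamma)/\log\log(1/\gamma)]^d)$ evaluations. This order is minimax among deterministic strategies when the design space has an interior point.

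*Keywords and phrases:* Multi-target design, Bayesian optimization, oracle inequality, minimax rate, greedy algorithm.

## 1. Introduction.

A metamaterial is assembled from many unit cells, each of which must deliver a prescribed electromagnetic response. Every trial geometry costs one simulation, and the number $K$ of distinct prescriptions is often in the thousands. Yang, Ji and Deng (2021) called this the Multi-Target Design (MTD) problem. Their algorithm $BO_{syn}$ models two responses shared by all targets, and selects each design by an upper bound on the expected improvement averaged over the targets. Their Theorem 1 states that the total loss $L_n$ after $n$ evaluations tends to zero. It gives no rate, and so does not say how the cost depends on $K$. (We refer throughout to the preprint version of their paper.)

The nearest relative of the MTD problem is Bayesian Optimization (BO) of a single function. Vazquez and Bect (2010) proved consistency of expected improvement, Bull (2011) obtained polynomial rates, and Iwazaki (2025) analyzed noise-free upper confidence bounds. For the Gaussian kernel with fixed parameters, Vazquez and Petit (2026) proved that expected improvement has regret $O(\exp(-cn^{1/d}\log n))$, which is minimax among deterministic methods up to the constant $c$. Applied separately to $K$ objectives, such results multiply the single-target cost by $K$.

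A second relative is BO with structured or multiple objectives. Astudillo and Frazier (2019) proved consistency for one composite objective. Maus et al. (2025) search for a few designs that cover many objectives, and Wang, Branke and Poloczek (2026) bound the hypervolume regret of a batched optimistic rule. In these two works the number of designs sought is fixed in advance.

When the responses are known, the MTD problem becomes incremental facility location. Chrobak et al. (2008) showed that nested sets of $4q$ facilities can match the best $q$ facilities for every $q$, and that 4 is the best deterministic factor in general. With equal budgets, the greedy rule achieves $3/4$ of the optimal coverage by half-planes [Badanidiyuru, Kleinberg and Lee (2012)] or by intervals [Har-Peled and Cheng (2021)]. Greedy quantizers also converge at the optimal order under suitable conditions [Luschgy and Pagès (2015)].

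In this paper, we first show that the convergence theorem of Yang, Ji and Deng is false as stated, so a stronger theorem requires a change of algorithm. After changing the acquisition function, we prove that the number of evaluations is at most twice the number of designs that an oracle needs, plus a learning cost that is paid once for all targets. We then prove lower bounds for the factor 2 and for the joint rate in $n$ and $K$. The main new ingredient is that $2q-1$ greedy designs are at least as good as the best $q$ designs. To our knowledge, neither this fact nor a sharp joint rate for the MTD problem has appeared before.

Section 2 sets up the surrogate models. Section 3 presents the counterexample, the algorithm and the main theorem. Section 4 treats alternative approaches, and Section 5 concludes. Proofs are in the Appendix.

## 2. Surrogate models for multi-target design.

### 2.1. Responses, targets and loss.

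Let $\Omega\subset\mathbb R^d$ be compact, with diameter at most $D$. An experiment at $x\in\Omega$ returns the mean response $e(x)$ and the log-variance $v(x)$ without noise. The deviation from target $z_k$ is
$$d_k(x)=(e(x)-z_k)^2+\exp(v(x)),\qquad k=1,\dots,K,$$
and $X_k^*$ denotes a minimizer of $d_k$.

Given evaluated designs $\mathcal X=\{x_1,\dots,x_n\}$ and error levels $\varepsilon_k\ge0$, put $d^*_{k,n}=\min_{i\le n}d_k(x_i)$. The pending set and the loss are
$$\mathcal L_p=\{k:d^*_{k,n}>\varepsilon_k\},\qquad L_n=\sum_{k\in\mathcal L_p}\big[d^*_{k,n}-d_k(X_k^*)\big].$$
The loss is nonincreasing, and it stays at zero once $\mathcal L_p$ is empty. If all $\varepsilon_k=0$, every target remains pending and $L_n$ is the loss of Yang, Ji and Deng. Our benchmark is the *oracle loss*
$$L_q^*=\min_{u_1,\dots,u_q\in\Omega}\ \sum_{k=1}^K\Big[\min_{j\le q}d_k(u_j)-d_k(X_k^*)\Big].$$

### 2.2. Building surrogate models by kriging.

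Let $\mathcal K_\phi(x,x')=\exp(-\sum_j\phi_j(x_j-x'_j)^2)$, where $\phi$ lies in a box $D_\phi=[\phi^l,\phi^u]\subset(0,\infty)^d$. Write $\|\cdot\|_\phi$ for the norm of its reproducing kernel Hilbert space on $\Omega$. We assume throughout that
$$\|e\|_{\phi^l}\le R,\qquad \|v\|_{\phi^l}\le R,\qquad |z_k|\le Z\ \text{ for all }k. \tag{2.1}$$
In particular $|e|,|v|\le R$. The normalized standard error of ordinary kriging is
$$s_n(x;\phi)=\min_{\sum_i\lambda_i=1}\Big\|\mathcal K_\phi(x,\cdot)-\sum_{i\le n}\lambda_i\mathcal K_\phi(x_i,\cdot)\Big\|_\phi,$$
and we set $s_n(x)=s_n(x;\phi^u)$.

At each step and for each $y\in\{e,v\}$, a parameter $\phi_y\in D_\phi$ is chosen from the data in any way. The minimizing weights for $\phi_y$ give the predictor $\hat y(x)=\sum_i\lambda_iy(x_i)$, which is the usual predictor with an estimated constant mean [Jones, Schonlau and Welch (1998)]. The surrogates are independent variables $y(x|\mathcal X)\sim N(\hat y(x),\hat s_y^2(x))$, where $\hat s_y$ is continuous and, for a constant $\bar\sigma$,
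$$0\le\hat s_y(x)\le\bar\sigma\,s_n(x;\phi_y). \tag{2.2}$$

Let $\kappa=\prod_j(\phi_j^u/\phi_j^l)^{1/4}$. For $\phi\le\phi'$ in $D_\phi$, comparing spectral densities shows that $\kappa^2\mathcal K_{\phi'}-\mathcal K_\phi$ is positive semidefinite. Hence, as in Bull (2011),
$$s_n(x;\phi)\le\kappa s_n(x;\phi'),\qquad \|y\|_{\phi_y}\le\kappa R,\qquad |y(x)-\hat y(x)|\le\kappa R\,s_n(x;\phi_y). \tag{2.3}$$

Condition (2.2) covers the maximum likelihood fit of Yang, Ji and Deng, with $\bar\sigma=\kappa R$. Indeed, their normalized variance is the minimum above, squared, taken without the constraint on $\lambda$. Their estimate $\hat\sigma^2$ is at most the squared norm of the minimal interpolant of $y$, and hence at most $\kappa^2R^2$.

### 2.3. Accuracy of the surrogate models.

**Lemma 1.** *There is a constant $A=A(R,Z,\kappa,\bar\sigma)$ such that, for all $x$, $k$ and $n\ge1$,*
$$\mathbb E\big|(e(x|\mathcal X)-z_k)^2-(e(x)-z_k)^2\big|+\mathbb E\big|\exp(v(x|\mathcal X))-\exp(v(x))\big|\le A\,s_n(x).$$

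**Lemma 2.** *There are $C_0,c_0>0$, depending only on $d$, $D$ and $\phi^u$, with the following property. Put $w_m=C_0\exp(-c_0m^{1/d}\log m)$. For every sequence in $\Omega$ and every $m\ge1$, at most $m$ indices $t\ge1$ satisfy $s_t(x_{t+1})>w_m$.*

Lemma 2 is essentially known. It rests on the determinant argument of DeVore, Petrova and Wojtaszczyk (2013), applied to arbitrary sequences by Wenzel, Santin and Haasdonk (2023) and Vazquez and Petit (2026). Appendix A proves both lemmas.

## 3. Bayesian optimization with optimistic synergic design.

### 3.1. The acquisition function and its upper bound.

Write $t^+=\max\{t,0\}$ and $d_k(x|\mathcal X)=(e(x|\mathcal X)-z_k)^2+\exp(v(x|\mathcal X))$. The target-specific and summarized expected improvements are
$$I_k(x)=\mathbb E\big(d^*_{k,n}-d_k(x|\mathcal X)\big)^+,\qquad I(x)=\frac1{|\mathcal L_p|}\sum_{k\in\mathcal L_p}I_k(x).$$
The algorithm $BO_{syn}$ maximizes an upper bound $\tilde I$ instead. This is the average over $\mathcal L_p$ of
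$$\tilde I_k(x)=\mathbb E\big((e^*_{k,n}-z_k)^2-(e(x|\mathcal X)-z_k)^2\big)^++\mathbb E\big(\exp(v^*_{k,n})-\exp(v(x|\mathcal X))\big)^+,$$
where $e^*_{k,n}$ and $v^*_{k,n}$ are the responses of the best evaluated design for target $k$. The bound rewards a gain in one term even when the other term loses more.

**Proposition 1.** *Let $K=1$ and $\varepsilon_1=0$. Suppose that $d_1$ has a unique minimizer, and that this point does not minimize both $(e-z_1)^2$ and $v$. Then there is $r>0$ such that, if every point of $\Omega$ lies within distance $r$ of the pilot design $\{x_1,\dots,x_{n_0}\}$, the algorithm $BO_{syn}$ has $L_n=L_{n_0}$ for all $n\ge n_0$.*

For example, take $\Omega=[0,1]$, $\phi^l=1/2$, $z_1=0$, $e(x)=x\exp(-x^2/2)$ and $v=-e$. Then (2.1) holds with $R=1$, by (A.1) below. Here $d_1=t^2+\exp(-t)$, where $t=e(x)$ increases strictly with $x$. So the minimizer is unique and has $t>0$.

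Any fine pilot design that misses this point gives $\lim L_n>0$, contrary to Theorem 1 of Yang, Ji and Deng. Their proof fails in its first step, which asserts that $\tilde I(x_{n+1})\to0$.

### 3.2. The algorithm.

We use a different upper bound on $I$, one that agrees with $I$ at evaluated designs:
$$I^\beta(x)=I(x)+\beta_ns_n(x).$$
Here $(\beta_n)$ is a nonnegative nondecreasing sequence. The bonus follows the optimism principle used by Srinivas et al. (2010).

> **Algorithm 1** (the $BO^+_{syn}$ algorithm).
>
> **Initialization.** Evaluate any pilot design of size $n_0\ge1$.
>
> **While** $\mathcal L_p\neq\emptyset$: fit the two surrogates, evaluate any maximizer $x_{n+1}$ of $I^\beta$ over $\Omega$, and update $\mathcal L_p$.
>
> **Return** the best evaluated design for each target.

The choice $\hat s_e=\hat s_v=0$ satisfies (2.2), and it gives $I^\beta$ in closed form. Everything below therefore applies to that version too.

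### 3.3. Greedy design with known responses.

For a vector $h\in\mathbb R^K$ of current deviations, define the gain of a design by
$$G_h(x)=\sum_{k=1}^K(h_k-d_k(x))^+.$$

**Proposition 2.** *Let $q\ge1$, $T=2q-1$ and $\delta\ge0$. Suppose that $h^0,\dots,h^T\in\mathbb R^K$ and $y_1,\dots,y_T\in\Omega$ satisfy, for all $i$ and $k$,*
$$h^i_k\le\min\{h_k^{i-1},d_k(y_i)\},\qquad G_{h^{i-1}}(y_i)\ge\max_{x\in\Omega}G_{h^{i-1}}(x)-\delta.$$
*Then*
$$\sum_k\big[h_k^T-d_k(X_k^*)\big]\le L_q^*+3q\delta.$$

The general theory of greedy maximization [Nemhauser, Wolsey and Fisher (1978)] only shrinks the excess over $L_q^*$ by a constant factor every $q$ steps. Proposition 2 removes the excess after $2q-1$ steps. Its proof, in Appendix B, uses the fact that $d_k(x)-z_k^2$ is affine in the scalar $z_k$.

### 3.4. Convergence of the $BO^+_{syn}$ algorithm.

**Theorem 1.** *Assume (2.1) and (2.2), and let $n_1\ge n_0$ satisfy $\beta_{n_1}\ge A$. For any pilot design, any targets and any error levels, $BO^+_{syn}$ satisfies*
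$$L_n\le L_q^*+6qK\beta_nw_m$$
*for all integers $m,q\ge1$ and all $n\ge n_1+m+2q-1$.*

The algorithm uses neither $q$ nor $m$. With $\beta_n=n$ it does not use $R$ either, and $n_1=\max\{n_0,\lceil A\rceil\}$ is admissible.

For $0<\gamma\le1/16$, let $\ell(\gamma)=\log(1/\gamma)/\log\log(1/\gamma)$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\beta_n\le n$. There are $c,C>0$, depending only on $d,D,D_\phi,R,Z,\bar\sigma$ and $n_1$, such that the following hold for every $K$ and every $0<\gamma\le1/16$.*

*(a) For all $n\ge n_0$,*
$$L_n\le CK\big\{n^{-2}\,\mathbb I(n<5K)+\exp(-cn^{1/d}\log n)\big\}.$$

*(b) We have $L_n\le K\gamma$ whenever $n\ge2\min\{K,C\gamma^{-1/2}\}+C\ell(\gamma)^d$.*

*(c) If $\varepsilon_k\ge d_k(X_k^*)+\gamma$ for all $k$, the algorithm stops after at most $2K+C\ell(\gamma/K)^d$ evaluations.*

The single-target cost $\ell(\gamma)^d$ is thus added to the number of targets, instead of being multiplied by it. For a fixed margin $\gamma$, part (c) shows that the average number of evaluations per target is at most $2+o(1)$ as $K\to\infty$. The proofs are in Appendix C.

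## 4. Alternative approaches.

### 4.1. Arbitrary design strategies.

A strategy here is any rule that chooses the next design from the previous data. Its loss $L_n$ is defined as in Section 2.1, with all $\varepsilon_k=0$.

**Theorem 2.** *Let $R,Z>0$.*

*(a) Suppose that $\Omega$ has an interior point. There are $c,C>0$ such that, for all $n,K\ge1$ and every deterministic strategy, some responses and targets satisfying (2.1) give*
$$L_n\ge cK\big\{n^{-2}\,\mathbb I(n\le K/2)+\exp(-Cn^{1/d}\log n)\big\}.$$

*(b) Let $d\ge2$ and $1\le\rho<2$. There is $C>0$ with the following property. For every large $J$, there are a finite $\Omega\subset[-1,1]^d$, $K=2^J$ targets and responses satisfying (2.1), such that every sequence in $\Omega$ has*
$$L_{\lfloor\rho q\rfloor}\ge L_q^*+Kq^{-C}\quad\text{for some integer }q\in[K/C,K].$$

By part (a), a deterministic guarantee of $L_n\le K\gamma$ for small $\gamma$ requires
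$$n\ge c'\big(\min\{K,\gamma^{-1/2}\}+\ell(\gamma)^d\big).$$
So Corollary 1(b) is minimax up to a constant factor, uniformly in $K$ and $\gamma$.

Part (b) applies even to a designer who knows $e$ and $v$. In contrast, for any $\rho>2$, Theorem 1 with $\beta_n=n$ gives
$$L_{\lfloor\rho q\rfloor}\le L_q^*+K\exp(-cq^{1/d}\log q)$$
for all large $q$, uniformly over compact $\Omega\subset[-1,1]^d$. The factor 2 is therefore the exact threshold for this class of design spaces. The proof is in Appendix D.

### 4.2. Synergic design without the bonus.

Maximizing $I$ itself also restores convergence, under more restrictive conditions on the fitted parameters.

**Theorem 3.** *Assume (2.1) and run Algorithm 1 with $\beta_n=0$. Suppose that at every step $\phi_e\le\phi_v$ coordinatewise, and that $\hat s_y(x)=\sigma_ys_n(x;\phi_y)$ with $0<\underline\sigma\le\sigma_y\le\bar\sigma$. Then for all $n\ge n_0$,*
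$$L_n\le CK\big\{n^{-2}\exp(-cn/K)+\exp(-cn^{1/d}\log n)\big\},$$
*where $c,C>0$ depend only on $d,D,D_\phi,R,Z,\underline\sigma,\bar\sigma$ and $n_0$.*

This has the order given by Theorem 2(a) when $n\le K/2$. For fixed $K$ and $d\ge2$, it also matches that bound up to the constant in the exponent. The proof is in Appendix E.

## 5. Conclusions.

The upper bound used in $BO_{syn}$ can stall the search. With a standard-error bonus in its place, one design path competes with the oracle at every budget, and it attains the deterministic minimax cost jointly in the accuracy and the number of targets.

The results assume exact evaluations, exact maximization of the acquisition function, and scalar targets. The constant $A$ may be large, and we have not studied how to tune $\beta_n$ in practice. We do not know whether the factor 2 is necessary when $\Omega$ is a box, or whether Theorem 1 has an analogue without the bonus.

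# APPENDIX

## Appendix A. Proofs of Lemmas 1 and 2 and of Proposition 1.

Let $\bar\phi=\max_j\phi_j^u$. Putting all weight on one design gives
$$s_n(x)\le\min\Big\{\sqrt2,\ \sqrt{2\bar\phi}\,\min_{i\le n}|x-x_i|\Big\}.$$
Expanding $\exp(2\sum_j\phi_jx_jx_j')$ in a power series gives, for every polynomial $\sum_\alpha c_\alpha x^\alpha$,
$$\Big\|\exp\Big(-\sum_j\phi_jx_j^2\Big)\sum_\alpha c_\alpha x^\alpha\Big\|_\phi^2\le\sum_\alpha\frac{c_\alpha^2\,\alpha!}{(2\phi)^\alpha}. \tag{A.1}$$

**Proof of Lemma 1.** Put $\Delta_y=y(x|\mathcal X)-y(x)$. By (2.2) and (2.3),
$$|\Delta_y|\le\kappa\max\{\kappa R,\bar\sigma\}\,s_n(x)(1+|\xi_y|),$$
where $\xi_y$ is standard normal. The two absolute differences in the lemma are at most $2(R+Z)|\Delta_e|+\Delta_e^2$ and $|\Delta_v|\exp(R+|\Delta_v|)$. Take expectations and use $s_n\le\sqrt2$. ∎

**Proof of Lemma 2.** Let $\xi\sim N(0,2\operatorname{diag}\phi^u)$ and $\psi(x)=\exp(\mathrm i\,\xi^T(x-x_1))-1$. Regard $\psi(x)$ as an element of the real Hilbert space with inner product $\operatorname{Re}\mathbb E f\bar g$. Then $\|\psi(x)\|^2\le2$, and $s_t(x)$ is the distance from $\psi(x)$ to the span of $\psi(x_1),\dots,\psi(x_t)$.

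Fix $p\ge1$ and put $M=p^d$. The Taylor polynomials of $\psi$ of degree less than $p$ take values in a subspace $V$ of dimension at most $M$. Since $(2p-1)!!\le2^pp!$,
$$\operatorname{dist}(\psi(x),V)\le\frac{\big(\mathbb E|\xi^T(x-x_1)|^{2p}\big)^{1/2}}{p!}\le\frac{(4\bar\phi D^2)^{p/2}}{\sqrt{p!}}=:\tau_p.$$

Take any $2M$ indices $t$, and let $\Gamma$ be the Gram matrix of the corresponding vectors $\psi(x_{t+1})$. By Gram–Schmidt, $\prod_ts_t(x_{t+1})^2\le\det\Gamma$.

The matrix $\Gamma$ has trace at most $4M$. It is also the sum of two positive semidefinite matrices, one of rank at most $M$ and one of trace at most $2M\tau_p^2$. By Weyl's inequality, its $M$ smallest eigenvalues sum to at most $2M\tau_p^2$. The arithmetic–geometric mean inequality now gives $\det\Gamma\le4^M(2\tau_p^2)^M$. So one of the $2M$ indices has $s_t(x_{t+1})\le2\sqrt{\tau_p}$.

For $m\ge2$, take $p=\lfloor(m/2)^{1/d}\rfloor$ and apply Stirling's formula. For $m=1$, take $C_0\ge\sqrt2$. ∎

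**Proof of Proposition 1.** Write $a=(e-z_1)^2$, $b=\exp(v)$ and
$$\Psi(x,x')=(a(x')-a(x))^++(b(x')-b(x))^+.$$
By assumption, $M=\max_x\Psi(x,X_1^*)>0$. Choose a relatively open neighborhood $W$ of $X_1^*$ on which $a$ and $b$ stay within $M/10$ of their values at $X_1^*$. For $x'\in W$,
$$\max_{x\in\Omega}\Psi(x,x')\ge4M/5,\qquad \sup_{x\in W}\Psi(x,x')\le2M/5.$$
In particular $\Omega\setminus W$ is nonempty, and $\min_{\Omega\setminus W}d_1>d_1(X_1^*)$.

Take $r$ so small that $As_n\le M/10$ on $\Omega$ for all $n\ge n_0$, and that the best pilot design $x'$ has $d_1(x')<\min_{\Omega\setminus W}d_1$. Then $x'\in W$.

As long as $x'$ is the best evaluated design, Lemma 1 gives $|\tilde I(x)-\Psi(x,x')|\le M/10$. Hence $\max\tilde I\ge7M/10$, while $\tilde I\le M/2$ on $W$. So $x_{n+1}\notin W$, and $x'$ remains the best design. The claim follows by induction. ∎

## Appendix B. Proof of Proposition 2.

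Write $d(z,x)=(e(x)-z)^2+\exp(v(x))$, and let $u_1,\dots,u_q$ attain $L_q^*$. Assign each target to a design $u_j$ that is best for it. Let $t_j$ be the mean of the targets assigned to $u_j$, or any number if there are none.

The total deviation of these targets at $x$ is their number times $d(t_j,x)$, plus a constant. We may therefore assume that $u_j$ minimizes $d(t_j,\cdot)$ over $\Omega$. Order the designs so that $e(u_1)\le\dots\le e(u_q)$.

Equip $\{1,\dots,K\}\times\mathbb R$ with the product $\mu$ of counting measure and Lebesgue measure. Define
$$S(x)=\{(k,\lambda):\lambda>d_k(x)\},\qquad U_i=\{(k,\lambda):\lambda<h_k^i\},$$
$$N_i=U_{i-1}\cap S(y_i),\qquad O=\bigcup_jS(u_j).$$
Then $G_{h^i}(x)=\mu(U_i\cap S(x))$. The sets $U_i$ decrease, and $N_1,\dots,N_T,U_T$ are pairwise disjoint.

Put $b_i=\mu(N_i\setminus O)$. With $g_k=\min_jd_k(u_j)$, we have
$$\sum_k(h_k^T-g_k)=\mu(U_T\cap O)-\mu(U_T^c\setminus O)\le\sum_{j=1}^q\mu(U_T\cap S(u_j))-\sum_{i=1}^Tb_i. \tag{B.1}$$
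We show in three steps that the right side is at most $3q\delta$.

**Step 1: two ordering properties.** We claim that
$$e(x')\le e(u_j)\le e(x'')\ \Longrightarrow\ S(x')\cap S(x'')\subset S(u_j), \tag{B.2}$$
$$e(x')\le e(y_i)\le e(x'')\ \Longrightarrow\ \mu\big(U_i\cap S(x')\cap S(x'')\big)\le\delta. \tag{B.3}$$

Let $x$ stand for $u_j$ or $y_i$. Choose $\theta\in[0,1]$ with $e(x)=\theta e(x')+(1-\theta)e(x'')$, and put
$$\bar d(z)=\theta d(z,x')+(1-\theta)d(z,x'').$$
Then $\bar d(z)-d(z,x)$ is a constant $\Delta$, independent of $z$. Also, every $(k,\lambda)\in S(x')\cap S(x'')$ has $\lambda>\bar d(z_k)$.

For $x=u_j$, evaluating at $z=t_j$ gives $\Delta\ge0$. This proves (B.2).

For $x=y_i$ and $\Delta\ge0$, the set in (B.3) is empty. For $x=y_i$ and $\Delta<0$, convexity of $t\mapsto t^+$ gives
$$G_{h^{i-1}}(y_i)+\sum_k\big(\min\{h_k^{i-1},d_k(y_i)\}-\bar d(z_k)\big)^+=\sum_k\big(h_k^{i-1}-\bar d(z_k)\big)^+\le\max_xG_{h^{i-1}}(x).$$
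Hence $\sum_k(h_k^i-\bar d(z_k))^+\le\delta$, which proves (B.3).

**Step 2: assigning steps to oracle designs.** We assign all but at most $q-1$ of the steps $i$ to an index $j$, in such a way that
$$\mu(N_i)\le\mu(N_i\cap S(u_j))+b_i+\delta. \tag{B.4}$$

If $e(y_i)\le e(u_1)$, then (B.2) gives $N_i\cap O\subset S(u_1)$, and we assign $i$ to $1$. If $e(y_i)>e(u_q)$, we assign $i$ to $q$ for the symmetric reason.

Now fix $j<q$ and consider the steps with $e(u_j)<e(y_i)\le e(u_{j+1})$. For each of them, (B.2) gives
$$N_i\cap O\subset S(u_j)\cup S(u_{j+1}).$$
Leave the earliest such step $i'$ unassigned. For a later one, $N_i\subset U_{i'}\cap S(y_i)$, and there are two cases.

- If $e(y_i)\ge e(y_{i'})$, then $e(y_{i'})$ lies between $e(u_j)$ and $e(y_i)$. By (B.3), $\mu(N_i\cap S(u_j))\le\delta$, and we assign $i$ to $j+1$.
- Otherwise $e(y_{i'})$ lies between $e(y_i)$ and $e(u_{j+1})$. By (B.3), $\mu(N_i\cap S(u_{j+1}))\le\delta$, and we assign $i$ to $j$.

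In every case (B.4) holds.

**Step 3: counting.** Let $\mathcal A_j$ be the set of steps assigned to $j$. Suppose that it is nonempty, with first element $f$. The sets $N_i\cap S(u_j)$ for $i\in\mathcal A_j$, together with $U_T\cap S(u_j)$, are disjoint subsets of $U_{f-1}\cap S(u_j)$. That set has measure at most $\mu(N_f)+\delta$, by the choice of $y_f$. Using (B.4) and cancelling $\mu(N_f)$, we obtain
$$\mu(U_T\cap S(u_j))+\sum_{i\in\mathcal A_j\setminus\{f\}}\mu(N_i)\le\sum_{i\in\mathcal A_j}(b_i+\delta)+\delta. \tag{B.5}$$

At least $T-(q-1)=q$ steps are assigned. So the assigned steps that are not first in their class are at least as numerous as the empty classes. Match each $j$ with $\mathcal A_j=\emptyset$ to a distinct such step $i$. For this pair,
$$\mu(U_T\cap S(u_j))\le\mu(U_{i-1}\cap S(u_j))\le\mu(N_i)+\delta.$$
Adding these inequalities to all instances of (B.5) gives
$$\sum_j\mu(U_T\cap S(u_j))\le\sum_ib_i+(T+q)\delta.$$
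Since $T+q\le3q$, the proposition follows from (B.1). ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1.

**Proof of Theorem 1.** We may assume that the algorithm has not stopped before time $n$, since otherwise $L_n=0$.

At time $t$, put $h_k(t)=d^*_{k,t}$ if $k$ is pending, and $h_k(t)=d_k(X_k^*)$ otherwise. Then
$$h_k(t+1)\le\min\{h_k(t),d_k(x_{t+1})\},\qquad L_t=\sum_k\big[h_k(t)-d_k(X_k^*)\big].$$
Write $G_t=G_{h(t)}$. Only pending targets contribute to $G_t$, so Lemma 1 gives
$$\big|\,|\mathcal L_p|\,I(x)-G_t(x)\big|\le|\mathcal L_p|\,A\,s_t(x). \tag{C.1}$$
For $n_1\le t<n$ we have $A\le\beta_t\le\beta_n$. Hence, for every $x\in\Omega$,
$$G_t(x)\le|\mathcal L_p|\,I^\beta(x)\le|\mathcal L_p|\,I^\beta(x_{t+1})\le G_t(x_{t+1})+2K\beta_ns_t(x_{t+1}).$$

By Lemma 2, there are $T=2q-1$ times $t_1<\dots<t_T$ in this range with $s_{t_i}(x_{t_i+1})\le w_m$. Apply Proposition 2 with
$$y_i=x_{t_i+1},\qquad h^{i-1}=h(t_i),\qquad h^T=h(n),\qquad \delta=2K\beta_nw_m.\qquad∎$$

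**Proof of Corollary 1.** We first show that
$$L_q^*=0\ \text{ for }q\ge K,\qquad L_q^*\le2K(R+Z)^2/q^2\ \text{ for all }q. \tag{C.2}$$
The first claim is clear. The second is the classical quadratic rate for approximating a concave function by tangent lines [Rote (1992)].

To prove it, put $a_k=e(X_k^*)$. Since $d_l(X_l^*)\le d_l(X_k^*)$,
$$d_k(X_l^*)-d_k(X_k^*)\le2(z_k-z_l)(a_k-a_l)\le\tfrac12\big[(z_k+a_k)-(z_l+a_l)\big]^2.$$
Divide $[-R-Z,R+Z]$ into $q$ equal intervals, and group the targets by the interval containing $z_k+a_k$. One design $X_l^*$ from each nonempty group gives (C.2).

(a) For $n\ge10(n_1+1)$, apply Theorem 1 with $q=\lceil n/5\rceil$ and $m=\lfloor n/2\rfloor$. The factor $q\beta_n\le n^2$ is absorbed by adjusting $c$ and $C$. Smaller $n$ are covered by the trivial bound $L_n\le CK$.

(b) Take
$$q=\min\{K,\lceil2(R+Z)\gamma^{-1/2}\rceil\},\qquad m=\lceil B\ell(\gamma)^d\rceil,\qquad n=n_1+m+2q-1,$$
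with $B\ge1$. Then $L_q^*\le K\gamma/2$ and $q\beta_n\le CB/\gamma$. Moreover $m^{1/d}\log m\ge\frac12B^{1/d}\log(1/\gamma)$. For a large enough constant $B$ we therefore have $6q\beta_nw_m\le\gamma/2$. The bound extends to larger $n$ by monotonicity.

(c) Apply (b) with $\gamma/K$ in place of $\gamma$, which gives $L_n\le\gamma$. Each pending target contributes more than $\gamma$ to $L_n$, so none is pending. ∎

## Appendix D. Proof of Theorem 2.

**Proof of (a).** Translate $\Omega$ so that it contains a cube $[-r,r]^d$. We give one instance for each term of the bound. The worse of the two then proves the claim.

*Step 1: the polynomial term.* Let $n\le K/2$, $v=0$ and $e=\min\{R,Z\}\,\mathcal K_{\phi^l}(\cdot,0)$. The range of $e$ contains an interval in $[0,Z]$ of some length $\lambda>0$. Place the targets in it with spacing $\lambda/K$.

Each value $e(x_i)$ is within $\lambda/(8n)$ of at most $K/(4n)+1$ targets. So at least $K/4$ targets are farther than this from all $n$ values. Every target is attainable, and hence $L_n\ge K\lambda^2/(256n^2)$.

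*Step 2: the exponential term.* We use the standard device of a perturbation that vanishes at the evaluated designs. Fix any targets, and let $x_1,\dots,x_n$ be the designs chosen when $e=v=0$.

Put $p=\lfloor n^{1/d}\rfloor$. Since $(p+1)^d>n$, some nonzero polynomial $P$ of degree at most $p$ in each variable vanishes at these designs. Scale it so that its largest coefficient has modulus one. Chebyshev expansion in each variable gives $\max_{[-r,r]^d}|P|\ge C^{-p}$.

By (A.1), the function $f=P\exp(-\sum_j\phi_j^lx_j^2)$ has $\|f\|_{\phi^l}\le C^p(p!)^{d/2}$. So for a suitable sign, $v=\pm Rf/\|f\|_{\phi^l}$ satisfies
$$\min_\Omega v\le-\exp(-Cp\log(p+1)).$$
With this $v$ and $e=0$, the strategy sees the same data and chooses the same designs. Thus $L_n=K(1-\exp(\min v))$, which gives the second term. ∎

**Proof of (b).** Fix an integer $B$ and $0<\eta\le1/8$ such that $\rho<2-2/B-32\eta$. Let $J>B$.

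*Step 1: the instance.* Form a binary tree of intervals with levels $0,\dots,J$. The root is $[0,1]$. The children of an interval at level $j$ are its two end subintervals of length $\eta^{j+1}$. Let $t_u$ be the midpoint of node $u$.

In each interval at level $j<J$, place two knots at distance $2\eta^{j+1}$ from its ends, each with weight $4^{-j}$. Let $F(t)=\sum_s\omega_s(t-s)^+$, summed over the knots $s$ with their weights $\omega_s$. Then $0\le F'\le4$, no midpoint is a knot, and
$$\Lambda(t,t'):=F(t)-F(t')-F'(t')(t-t')=\sum_{s\text{ between }t\text{ and }t'}\omega_s|t-s|.$$

Let $e$ and $v$ be small positive multiples of $\exp(-\sum_j\phi_j^lx_j^2)$ times the first and the second coordinate of $x$, respectively. Then (A.1) gives the norm bounds in (2.1). By the inverse function theorem, the image of $[-1,1]^d$ under $(e,v)$ contains a neighborhood of the origin.

So for a small $\theta>0$ independent of $J$, we can choose designs $x_u$ with
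$$e(x_u)=\frac{\theta F'(t_u)}{2Z},\qquad \exp(v(x_u))=1-\theta\big[F(t_u)-t_uF'(t_u)\big]-e(x_u)^2.$$
They are distinct, since a knot separates any two midpoints. Let $\Omega$ consist of these designs, and let the targets be $z_k=Zt_k$ for the $K=2^J$ leaves $k$. Substitution gives
$$d_k(x_u)-d_k(X_k^*)=\theta\Lambda(t_k,t_u).$$

*Step 2: losses at one level.* Put $a_j=(\eta/4)^j$, and let $u$ be a node at level $j<J$.

For a leaf $k$ below $u$, the knots between $t_k$ and $t_u$ are one knot of $u$ and some knots inside one child of $u$. The latter have total weight at most $4^{-j}$. Hence $\Lambda(t_k,t_u)\le3\eta a_j$. Using all nodes at level $j$, we get
$$L^*_{2^j}\le3\theta K\eta a_j. \tag{D.1}$$

Call $u$ *served* if $x_u$ has been evaluated, or if the subtree of each child of $u$ contains an evaluated design. If $u$ is not served, let $u'$ be a child whose subtree contains none. Take a leaf $k$ in that subtree and any evaluated node $u''$. There are two cases.

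- The node $u''$ is an ancestor of $u$ at a level $i<j$. Then one of its knots contributes at least $4^{-i}\eta^{i+1}\ge a_j$ to $\Lambda(t_k,t_{u''})$.
- The nodes $u'$ and $u''$ lie in the subtrees of different children of a node at a level $i\le j$. Then the knot of that node farther from $t_k$ contributes at least $4^{-i}\eta^i(1-3\eta)\ge a_j/2$.

So if a fraction $16\eta$ or more of the nodes at level $j$ is not served at time $n$, then $L_n\ge4\theta K\eta a_j$. With $q=2^j$, (D.1) then gives
$$L_n\ge L_q^*+\theta\eta K\,q^{-\log_2(4/\eta)}. \tag{D.2}$$

*Step 3: averaging over levels.* Suppose that, for every $j$ with $J-B\le j<J$, the unserved fraction at level $j$ is below $16\eta$ at time $\lfloor\rho2^j\rfloor$. Let $p_j$ be the fraction of nodes at level $j$ evaluated by that time.

A node that is served but not evaluated accounts for two designs at deeper levels. Counting designs therefore gives
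$$\rho2^j\ge\sum_{i=J-B}^jp_i2^i+2(1-p_j-16\eta)2^j.$$
Divide by $2^j$ and sum over the $B$ levels. Since $\sum_{j=i}^{J-1}2^{i-j}=2-2^{i-J+1}$,
$$B\rho\ge2B-32\eta B-\sum_{i=J-B}^{J-1}p_i2^{i-J+1}\ge2B-32\eta B-2.$$
This contradicts the choice of $B$ and $\eta$. So (D.2) holds with $n=\lfloor\rho q\rfloor$ for some $q\in[2^{-B}K,K]$. Since $q\ge2$, a large enough $C$ completes the proof. ∎

## Appendix E. Proof of Theorem 3.

The argument extends the one-step inequality of Bull (2011) and Vazquez and Petit (2026) to many targets.

**Step 1: a lower bound on expected improvement.** We show that $I_k(x)\ge c_1(d^*_{k,n}-d_k(x))^+$ for a constant $c_1\in(0,1]$.

Put $s=s_n(x;\phi_v)\le\sqrt2$, and use $\Delta_e,\Delta_v$ from the proof of Lemma 1. Fix $\theta>0$ with $2(R+Z)\theta+\sqrt2\,\theta^2\le\exp(-R)/2$. Consider the event
$$\{|\Delta_e|\le\theta s,\ \Delta_v\le-s\}.$$
On it, the squared term of $d_k(x|\mathcal X)$ exceeds its true value by at most $\exp(-R)s/2$. The exponential term falls short of its true value by at least $\exp(-R)(1-\exp(-s))\ge\exp(-R)s/2$. So $d_k(x|\mathcal X)\le d_k(x)$ on this event.

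By (2.3), $s\ge s_n(x;\phi_e)/\kappa$. The first condition of the event therefore holds when $\xi_e$ lies in a certain interval of half-length $\theta/(\kappa\bar\sigma)$, centered within $\kappa R/\underline\sigma$ of zero. The second holds when $\xi_v\le-(1+\kappa R)/\underline\sigma$. By independence, the event has probability at least a constant $c_1>0$.

**Step 2: contraction.** Let $w=w_{\lfloor n/4\rfloor}$, and call step $t$ *good* if $s_t(x_{t+1})\le w$. At a good step, Step 1 and (C.1) give
$$L_t-L_{t+1}\ge G_t(x_{t+1})\ge c_1\max_xG_t(x)-KAw.$$
Summing the gains of $q$ oracle designs shows that $\max_xG_t(x)\ge(L_t-L_q^*)/q$. So for any $q$, if $T$ good steps occur between times $t$ and $t'$, then
$$L_{t'}\le L_q^*+qKAw/c_1+\exp(-c_1T/q)\,L_t. \tag{E.1}$$

**Step 3: iteration.** It suffices to treat large $n$, and we may assume that the algorithm has not stopped. By Lemma 2, at least $n/2$ good steps occur between times $n_0$ and $n$.

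Put $B=\lceil c_1^{-1}\log8\rceil$. Apply (E.1) with $T=Bq$ for $q=1,2,4,\dots$ in turn. By (C.2) and induction, the loss after stage $q$ is at most $C_1K(q^{-2}+qw)$, for a large enough constant $C_1$.

Stop at the largest power of two $q$ with $2Bq\le n/4$. This uses at most $n/4$ good steps and leaves a loss of at most $CK(n^{-2}+nw)$. That proves the theorem if $K\ge n$.

If $K<n$, apply (E.1) once more with $q=K$, using the remaining good steps, of which there are at least $n/4$. Since $L_K^*=0$,
$$L_n\le CK\{n^{-2}\exp(-c_1n/(4K))+nw\}.$$
The factor $n$ in the last term is absorbed by adjusting the constants. ∎

## REFERENCES

Astudillo, R. and Frazier, P. I. (2019). Bayesian optimization of composite functions. arXiv:1906.01537.

Badanidiyuru, A., Kleinberg, R. and Lee, H. (2012). Approximating low-dimensional coverage problems. arXiv:1112.0689.

Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* **12** 2879–2904.

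Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica* **50** 455–478.

DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* **37** 455–466.

Har-Peled, S. and Cheng, J. (2021). On competitive permutations for set cover by intervals. arXiv:2110.14528.

Iwazaki, S. (2025). Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006.

Jones, D. R., Schonlau, M. and Welch, W. J. (1998). Efficient global optimization of expensive black-box functions. *J. Global Optim.* **13** 455–492.

Luschgy, H. and Pagès, G. (2015). Greedy vector quantization. *J. Approx. Theory* **198** 111–131.

Maus, N. et al. (2025). Multi-objective coverage Bayesian optimization. arXiv:2501.19342.

Nemhauser, G. L., Wolsey, L. A. and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Program.* **14** 265–294.

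Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* **48** 337–361.

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. arXiv:0912.3995.

Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* **140** 3088–3095.

Vazquez, E. and Petit, S. (2026). Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. arXiv:2607.29245.

Wang, H., Branke, J. and Poloczek, M. (2026). MOBO-CAPS: Multi-objective Bayesian optimization with cardinality-aware Pareto selection. arXiv:2611.19999.

Wenzel, T., Santin, G. and Haasdonk, B. (2023). Analysis of target data-dependent greedy kernel algorithms. *Constr. Approx.* **57** 45–74.

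Yang, Y., Ji, C. and Deng, K. (2021). Rapid design of metamaterials via multi-target Bayesian optimization. *Ann. Appl. Stat.* **15**.
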